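\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,parskip,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\RP}{\mathcal R_{\textup P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\clip}{C_{\textup{clip}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\textup{op}}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\title{Privacy for Free on Every Plateau of the Overparameterized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

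\begin{document}
\maketitle

\begin{abstract}
Bombari and Mondelli proved that differentially private gradient descent (DP-GD) on a random features model asymptotically matches the test error of non-private GD. With $n$ samples, input dimension $d$ and $p$ parameters, their theorem requires $d\ll n\ll d^{3/2}$ and $p=\Omega(n^2)$. They conjectured that it extends to every plateau $d^\ell\ll n\ll d^{\ell+1}$ of the learning curve, as soon as $p\gg n$. We prove this for spherical and Boolean data, among others, and for every non-affine Lipschitz activation. The excess population risk is $\tilde\cO\big(d^{2\ell}/(n\varepsilon)^2+d^\ell/n+n/d^{\ell+1}+n/p\big)$, and the dependence on the privacy parameter $\varepsilon$ is optimal among all private algorithms, up to logarithms. Under the original assumptions, which allow general sub-Gaussian data, we square the previous rate and cover the whole range $d\ll n\ll d^2$. A counterexample shows that, in this generality, the exponent $2$ cannot be increased.
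\end{abstract}

\section{Introduction}

A trained model can reveal the samples it was trained on. Differential privacy (DP) \cite{dwork} limits this leakage through two parameters $(\varepsilon,\delta)$, and it is usually enforced by DP gradient descent (DP-GD) \cite{abadi}, which clips each gradient, adds Gaussian noise and stops early. Every parameter receives noise, so one might expect large models to pay the most for privacy.

Bombari and Mondelli \cite{BM} showed that this need not happen. They study the \emph{random features} (RF) model
\begin{equation}\label{eq:rf}
f(x,\theta)=\varphi(x)^\top\theta,\qquad \varphi(x)=\phi(Vx)\in\R^p,
\end{equation}
where $V\in\R^{p\times d}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries and $\phi$ acts entry by entry. Write $\cR(f)=\E_{x,y}[(f(x)-y)^2]$ for the test error, and $\cR(\theta)$ for that of $f(\cdot,\theta)$. The price of privacy is the \emph{excess population risk}
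\begin{equation}\label{eq:excess}
\RP=\cR(\theta^p)-\cR(\theta^*),
\end{equation}
where $\theta^p$ is the output of DP-GD and $\theta^*$ is the limit of GD, namely the minimum-norm interpolator. For vanishing step size, Theorem 1 of \cite{BM} gives
\begin{equation}\label{eq:old}
|\RP|=\tilde\cO\left(\frac d{n\varepsilon}+\sqrt{\frac dn}+\sqrt{\frac n{d^{3/2}}}\right),\qquad d\ll n\ll d^{3/2},\quad n^2\lesssim p\le n^{\cO(1)}.
\end{equation}
Here $\tilde\cO$ and $\ll$ hide powers of $\log n$ and $\log(1/\delta)$.

This range is only part of the first plateau of the learning curve. For spherical data and $p\gg n$, the test error of GD is flat on each range $d^\ell\ll n\ll d^{\ell+1}$, and it drops between consecutive ranges \cite{GMMM,MMM,HLM}. Section 1.1 of \cite{BM} conjectures that privacy is free on all of these plateaus when $p\gg n$, and identifies clipping as the obstacle to a proof. It also asks whether DP-GD keeps up with GD during the drops.

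\subsection{Main contribution}

We prove the conjecture under a spectral gap condition, with a faster rate than \eqref{eq:old}.

\begin{theorem*}[main result -- informal]
Let the labels be bounded and otherwise arbitrary. Suppose that either (i) $\ell=1$ and the data and the activation are as in \cite{BM}, or (ii) $\ell\ge1$ is any fixed integer, the inputs have a density bounded above and below on the sphere or on the hypercube, and $\phi$ is Lipschitz and not affine. If $d^\ell\ll n\ll d^{\ell+1}$, $p\gg n$ and $\varepsilon\gg d^\ell/n$, then with high probability
\begin{equation}\label{eq:new}
|\RP|=\tilde\cO\left(\frac{d^{2\ell}}{n^2\varepsilon^2}+\frac{d^\ell}n+\frac n{d^{\ell+1}}+\frac np\right)=o(1).
\end{equation}
\end{theorem*}

The formal statement is Theorem \ref{thm:main}. It compares with \eqref{eq:old} as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & \cite{BM} & Here, case (i) & Here, case (ii)\\
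\midrule
Samples & $d\ll n\ll d^{3/2}$ & $d\ll n\ll d^2$ & $d^\ell\ll n\ll d^{\ell+1}$\\
Parameters & $n^2\lesssim p\le n^{\cO(1)}$ & $p\gg n$ & $p\gg n$\\
Privacy term & $d/(n\varepsilon)$ & $d^2/(n\varepsilon)^2$ & $d^{2\ell}/(n\varepsilon)^2$\\
Sampling term & $\sqrt{d/n}$ & $d/n$ & $d^\ell/n$\\
Iterations & continuous limit & $\cO(\log^2n)$ & $\cO(d^\ell\log^2n)$\\
\bottomrule
\end{tabular}
\end{center}

Two lower bounds mark the limits of this result. Theorem \ref{thm:lower} shows that the first term of \eqref{eq:new} is unavoidable for any private algorithm, so the threshold for free privacy is $\varepsilon\approx d^\ell/n$. It also shows that, during a drop, a small constant $\varepsilon$ has a constant cost. Theorem \ref{thm:counter} shows that the conjecture is false if one keeps only the data assumptions of \cite{BM}: for every polynomial $n\gg d^2$, DP-GD can fail completely already at $\varepsilon=1/\mathrm{polylog}(n)$.

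The proof in \cite{BM} shows that no gradient is ever clipped. This requires control of every residual at every time, which is the origin of the conditions $n\ll d^{3/2}$ and $p\gtrsim n^2$. We allow clipping to occur. We show that the low-degree part of the predictor performs preconditioned gradient descent on a convex function, while the other features and the noise act as small gradient errors. These errors only need to be bounded on average over the samples.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:dpgd} describes the algorithm. The theorems are stated in Section \ref{sec:main}, and Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. The appendices contain the lower bounds and the concentration estimates.

\section{Related work}\label{sec:related}

\paragraph{Unconstrained optimization.}
Dimension-free bounds for private generalized linear models appear in \cite{song,arora}. For Lipschitz losses, unit-norm features and a comparator $w$, the dimension-free rate of \cite{arora} is $\tilde\cO(\norm w/\sqrt n+\norm w/\sqrt{n\varepsilon})$. With noisy labels the interpolator has $\norm w^2\asymp n$, so this rate does not vanish. A comparator with $\norm w^2\asymp d^\ell$ would give only the fourth root of our privacy term. From \cite{song} we borrow the observation that clipping replaces the loss by a Huber-type loss.

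\paragraph{Linear and kernel regression.}
In linear regression, where $p=d$, private gradient methods attain $\tilde\cO(d/n+d^2/(n\varepsilon)^2)$ \cite{varshney,brown}, matching the lower bound of \cite{CWZ}. Bombari, Luo, Seroussi and Mondelli \cite{BLSM} remove the logarithms for one-pass DP-GD on Gaussian data, with an analysis that also allows clipping. For $\ell=1$, we obtain the same two terms in a non-linear model of arbitrary width, with no model for the labels. Lee, Park and Ahn \cite{LPA} obtain minimax rates for private kernel regression under polynomial eigenvalue decay. Their algorithm perturbs sufficient statistics after a random projection, and their baseline is the best function in the kernel space. None of these works compares DP-GD with an overparameterized interpolator, and to our knowledge \eqref{eq:old} is the best previous bound on \eqref{eq:excess}.

\paragraph{Random features without privacy.}
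The plateaus were established in \cite{GMMM,MMM} and the drops were described in \cite{HLM}, in each case with an $o(1)$ error. Our spectral assumption is modeled on those of Mei, Misiakiewicz and Montanari \cite{MMM}. Lemma \ref{lem:base} is a quantitative version of their plateau theorem, and we use their decoupling approach to kernel matrices (see also \cite{KRM}).

\section{Differentially Private Gradient Descent}\label{sec:dpgd}

\begin{definition}[\cite{dwork}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\,\P(\mathcal A(\mathcal D')\in S)+\delta$ for all measurable $S$, whenever $\mathcal D'$ is obtained from the dataset $\mathcal D$ by replacing one sample.
\end{definition}

We study Algorithm 1 of \cite{BM} without modification. It starts at $\theta_0=0$, forms the gradients $g_{i,t}=2(\varphi(x_i)^\top\theta_t-y_i)\varphi(x_i)$, iterates
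\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n\frac{g_{i,t}}{\max(1,\norm{g_{i,t}}/\clip)}+\sqrt\eta\,\frac{2\clip}n\,\sigma\,\mathcal N(0,I_p),
\end{equation}
and returns the last iterate $\theta^p=\theta_T$.

\begin{proposition}[{\cite[Proposition 3.2]{BM}}]\label{prop:dp}
Let $\delta\in(0,1)$ and $\varepsilon\in(0,8\log(1/\delta))$. Then $\theta_T$ is $(\varepsilon,\delta)$-DP if
\begin{equation}\label{eq:sigma}
\sigma=\sqrt{8\eta T\log(1/\delta)}\,/\,\varepsilon .
\end{equation}
\end{proposition}

We always use this $\sigma$. It is convenient to rescale, setting $z(x)=\varphi(x)/\sqrt p$, $w_t=\sqrt p\,\theta_t$, $\bar\eta=2p\eta$ and $\tau=\bar\eta T$. Let $Z\in\R^{n\times p}$ have rows $z_i=z(x_i)$, and let $Y$ be the vector of labels. The baseline becomes $w^*=\sqrt p\,\theta^*=Z^+Y$. Write $w_t=u_t+\xi_t$, where $\xi_t$ is the sum of the noise injected in the first $t$ steps. Then \eqref{eq:alg} reads
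\begin{equation}\label{eq:u}
u_{t+1}=u_t-\frac{\bar\eta}nZ^\top h(Zu_t+Z\xi_t-Y),\qquad u_0=0,
\end{equation}
where $h$ acts on coordinate $i$ by the projection $h_i$ onto $[-B_i,B_i]$, with $B_i=\clip/(2\sqrt p\,\norm{z_i})$. The Gaussian random walk $(\xi_t)$ is independent of the data and of $V$, and
\begin{equation}\label{eq:nu}
\xi_T\sim\mathcal N(0,\nu^2I_p),\qquad \nu=\frac{\tau\,\clip}{\sqrt p}\,\frac{\sqrt{8\log(1/\delta)}}{n\varepsilon}.
\end{equation}

\section{Main result}\label{sec:main}

Fix an integer $\ell\ge1$. All statements are for sufficiently large $d$. The constants $c,C>0$ may change from line to line, and depend only on $\ell$, $\phi$ and the constants in the assumptions.

\begin{assumption}[Data distribution]\label{a:data}
The samples are i.i.d., the input $x\sim\mathcal P_X$ satisfies $\norm x=\sqrt d$ and $\norm x_{\psi_2}\le C$, and $|y|\le1$.
\end{assumption}

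\begin{assumption}[Activation function]\label{a:act}
The function $\phi$ is Lipschitz and not affine.
\end{assumption}

Both ReLU and $\tanh$ are allowed, and any constant bound on the labels reduces to $|y|\le1$ by rescaling. Let $\mu_j$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Since $\phi$ is not a polynomial, infinitely many of them are non-zero. For $v\sim\mathcal N(0,I/d)$, set
\[
k(x,x')=\E_v[\phi(v^\top x)\phi(v^\top x')]=\sum_{j\ge0}\mu_j^2\,(x^\top x'/d)^j,
\]
and let $\cK$ be the integral operator with this kernel on $L^2=L^2(\mathcal P_X)$.

\begin{assumption}[Spectral gap]\label{a:gap}
There is a space $\cF\subset L^2$ of polynomials of degree at most $\ell$ which contains the homogeneous polynomials of degree $j$, for each $j\le\ell$ with $\mu_j\ne0$. With $P$ the orthogonal projector on $\cF$ and $P^\perp=I-P$,
\begin{enumerate}
\item[(a)] $\norm f_{L^q}\le(Cq)^{\ell/2}\norm f_{L^2}$ for all $f\in\cF$ and $q\ge2$;
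\item[(b)] $\cK\succeq c\,d^{-\ell}P$;
\item[(c)] $\op{P^\perp\cK P^\perp}\le Cd^{-\ell-1}\log d$.
\end{enumerate}
\end{assumption}

This assumption is automatic in the setting of \cite{BM}, which is item (i) below.

\begin{proposition}\label{prop:examples}
Under Assumptions \ref{a:data} and \ref{a:act}, Assumption \ref{a:gap} holds in each of these cases.
\begin{enumerate}
\item[(i)] $\ell=1$, $\mu_0=\mu_2=0\ne\mu_1$ and $\E[xx^\top]\succeq cI$.
\item[(ii)] $\ell$ is arbitrary, and $x$ is uniform on the sphere or on a set $\prod_{a=1}^d\{\pm b_a\}$ with $c\le b_a\le C$.
\item[(iii)] $\mathcal P_X$ has a density with values in $[c,C]$ with respect to a law that satisfies Assumption \ref{a:gap}.
\end{enumerate}
\end{proposition}

Let $\Lambda=1/d$ if $\mu_0=0$, and $\Lambda=1$ otherwise. Define
\begin{equation}\label{eq:params}
J=1+\log(\Lambda d^\ell),\qquad
\rho=\frac{d^\ell\log^{\ell+4}n\,\sqrt{\log(1/\delta)}}{n\varepsilon},\qquad
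\chi=\left(\frac n{d^{\ell+1}}+\frac np+\frac1{\sqrt d}\right)\log^{C_\ell}n,
\end{equation}
where $C_\ell\ge5$ is a sufficiently large constant that depends only on $\ell$.

\begin{assumption}[Parameter scaling]\label{a:scale}
$\chi=o(1)$ and $n=\omega(J^2d^\ell\log^2n)$.
\end{assumption}

\begin{assumption}[Privacy budget]\label{a:priv}
$\delta\in(0,1)$, $\varepsilon\in(0,8\log(1/\delta))$ and $J\rho=o(1)$.
\end{assumption}

With $c_0$ a sufficiently small constant, we take the hyper-parameters
\begin{equation}\label{eq:hyper}
\eta\le\frac{c_0}{p\Lambda},\qquad \eta T=\Theta\left(\frac{d^\ell\log^2n}p\right),\qquad \clip=\Theta\big(\sqrt p\,\log^{\ell+1}n\big).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:data}--\ref{a:priv} hold, and let $\theta^p$ be the output of \eqref{eq:alg} with the choices \eqref{eq:sigma} and \eqref{eq:hyper}. Then $\theta^p$ is $(\varepsilon,\delta)$-DP and, with probability at least $1-2\exp(-c\log^2n)$,
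\begin{equation}\label{eq:main}
|\RP|\le C\left(J^2\rho^2+J^2\,\frac{d^\ell\log^2n}n+\chi\right)
=\tilde\cO\left(\frac{d^{2\ell}}{n^2\varepsilon^2}+\frac{d^\ell}n+\frac n{d^{\ell+1}}+\frac np\right).
\end{equation}
In particular, $|\RP|=o(1)$.
\end{theorem}

In the setting of \cite{BM} we have $J=1$, and $\rho$ is exactly the privacy term of their bound. Assumption \ref{a:priv} is then their privacy assumption, Assumption \ref{a:scale} follows from their scaling assumption, and \eqref{eq:hyper} includes their hyper-parameters. The bound \eqref{eq:main} is uniform in $\eta$ and defines a closed set of parameters. It therefore also holds for the limit $\eta\to0$ that they analyze.

The privacy term cannot be improved by changing the algorithm.

\begin{theorem}\label{thm:lower}
Let $\mathcal P_X$ and $\phi$ satisfy Assumptions \ref{a:data}--\ref{a:gap} with $\mu_\ell\ne0$. Let $\chi=o(1)$, $n\ge C_0d^\ell$ for a large constant $C_0$, $\varepsilon\le1$ and $\delta\le1/n$. For every $(\varepsilon,\delta)$-DP algorithm that returns a predictor $\hat f\in L^2$, there is a conditional law of $y\in\{\pm1\}$ given $x$ such that, with probability at least $c$,
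\[
\cR(\hat f)-\cR(\theta^*)\ge c\,\min\left(1,\frac{d^{2\ell}}{n^2\varepsilon^2}\right)-C\left(\frac{d^\ell}n+\chi\right).
\]
\end{theorem}

On a plateau, privacy thus has a constant worst-case cost when $\varepsilon=\cO(d^\ell/n)$. The theorem also applies during a drop, where $n=Nd^\ell$ for a large constant $N$. There the cost is bounded away from zero for every $\varepsilon\le c'/\sqrt N$, with $c'$ a small constant.

Finally, sub-Gaussianity and a well-conditioned covariance do not suffice beyond $n=d^2$.

\begin{theorem}\label{thm:counter}
Let Assumption \ref{a:act} hold with $\mu_3\neq0$, as is the case for $\tanh$. Fix $m>2$, and let $d^2\log^4d\le n\le d^m$ and $p\ge n\log^6n$. There is a data distribution satisfying Assumption \ref{a:data}, with $\E[xx^\top]=I$, for which the following holds. If $\varepsilon/\sqrt{\log(1/\delta)}=o(\log^{-3}n)$, then for any deterministic choice of $(\eta,T,\clip)$, DP-GD with the noise \eqref{eq:sigma} has $\RP\ge1-o(1)$ with probability $1-o(1)$.
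\end{theorem}

Proposition \ref{prop:examples} and Theorems \ref{thm:lower} and \ref{thm:counter} are proved in Appendix \ref{app:main}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Notation.}
An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-2\exp(-c\log^2n)$. Let $D=\dim\cF\le Cd^\ell$, and let the entries of $\psi(x)\in\R^D$ be an orthonormal basis of $\cF$. (If $D=0$, the terms involving $\psi$ are absent.) We project the features and the label on $\cF$:
\[
z(x)=A\psi(x)+r(x),\quad A=\E_x[z\psi^\top],\qquad\qquad y=\psi(x)^\top\beta_*+e,\quad \beta_*=\E[y\psi].
\]
Thus $r$ and $e$ are orthogonal to $\cF$, $\norm{\beta_*}\le1$, and $\cR_\cF:=\E[e^2]=\min_{f\in\cF}\cR(f)\le1$. Let $\Psi$ and $R$ have rows $\psi_i=\psi(x_i)$ and $r_i=r(x_i)$, and let $\mathbf e=(e_i)_{i\le n}$. Then $Z=\Psi A^\top+R$ and $Y=\Psi\beta_*+\mathbf e$. We also set
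\[
G=A^\top A,\qquad\Gamma=\E_x[rr^\top],\qquad b=\E_{x,y}[e\,r],\qquad\gamma=\sum_{j>\ell}\mu_j^2>0,
\]
and let $\Pi$ be the projector on the span of $b$ and the columns of $A$.

\subsection{Technical outline}

We show that both $\cR(\theta^p)$ and $\cR(\theta^*)$ are close to $\cR_\cF$. By orthogonality and Cauchy--Schwarz, for all $w\in\R^p$,
\begin{equation}\label{eq:risk}
\cR(z^\top w)-\cR_\cF=\norm{A^\top w-\beta_*}^2+w^\top\Gamma w-2b^\top w,\qquad\norm b^2\le\op\Gamma .
\end{equation}
The first two terms add up to $\norm{z^\top w-\psi^\top\beta_*}_{L^2}^2$. The linear term is small because $b$ is small, and this is why no square root appears in our rate. The facts that we need about the data and the features are collected in the next lemma, proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:event}
Let Assumptions \ref{a:data}--\ref{a:gap} hold, with $\chi=o(1)$ and $n\ge C_0d^\ell$. Then, w.h.p.:
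\begin{enumerate}
\item[(a)] $\sup_x\norm{z(x)}\le C$, \ $cd^{-\ell}I\preceq G\preceq C\Lambda I$ \ and \ $\op\Gamma\le\chi/n$.
\item[(b)] $ZZ^\top\succeq cI$ and $\op{RR^\top-\gamma I}^2\le\chi$. In particular, $\op R\le C$.
\item[(c)] For every $\beta\in\R^D$, at least $cn$ indices satisfy $|\psi_i^\top\beta|\ge\norm\beta/2$. In particular, $\Psi^\top\Psi\succeq cnI$. If $n=\omega(d^\ell\log^2n)$, then also $\Psi^\top\Psi\preceq2nI$.
\item[(d)] $\max_i|e_i|\le C\log^\ell n$, \ $\norm{\mathbf e}^2\le Cn$, \ $\norm{\Psi^\top\mathbf e}^2\le Cnd^\ell$ \ and \ $\norm{\Pi R^\top\mathbf e}^2\le n\chi$.
\end{enumerate}
\end{lemma}

The noise enters only through the following bounds, which we verify w.h.p.\ in Section \ref{sec:noise}:
\begin{equation}\label{eq:noise}
\max_{t\le T}\norm{Z\xi_t}\le C\rho\sqrt n,\qquad\norm{z^\top\xi_T}_{L^2}\le C\rho,\qquad|b^\top\xi_T|\le C\rho\norm b .
\end{equation}
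The rest of the argument is deterministic. We follow the low-degree error $\beta_t=A^\top u_t-\beta_*$ and find that, whichever gradients are clipped, it obeys a perturbed gradient recursion.

\begin{lemma}\label{lem:clip}
In the setting of Theorem \ref{thm:main}, suppose that \eqref{eq:noise} and the conclusions of Lemma \ref{lem:event} hold. Then $\norm{u_t}^2\le C\tau$ for $t\le T$. Moreover, there are a constant $L\ge1$ and a convex $F:\R^D\to[0,\infty)$ with $2$-Lipschitz gradient such that
\begin{equation}\label{eq:growth}
F(0)=0,\qquad\norm\beta\le L\big(\sqrt{F(\beta)}+F(\beta)\big)\quad\text{for all }\beta,
\end{equation}
and, for $t<T$,
\begin{equation}\label{eq:rec}
\beta_{t+1}=\beta_t-\bar\eta\,G\big(\nabla F(\beta_t)+\zeta_t\big),
\end{equation}
where $\norm{\zeta_t}\le\bar s\,(1+\norm{\beta_t})$ and $\bar s=C(\sqrt{\tau/n}+\rho)$.
\end{lemma}

The condition number of $G$ can be as large as $d^\ell$, so a plain contraction argument would amplify the errors $\zeta_t$ by a power of $d$. The next lemma loses only a logarithm.

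\begin{lemma}\label{lem:last}
Let $F\ge0$ be convex with $2$-Lipschitz gradient and satisfy \eqref{eq:growth}. Let \eqref{eq:rec} hold with $\alpha_-I\preceq G\preceq\alpha_+I$, $\bar\eta\le1/(2\alpha_+)$, $\norm{\beta_0}\le1$ and $\norm{\zeta_t}\le s$ for all $t<T$. Set $J'=1+\log(\alpha_+/\alpha_-)$. There are $c_*\in(0,1)$ and $C_*\ge1$, depending only on $L$, such that $J's\le c_*$ implies
\[
\norm{\beta_T}\le C_*\big(\exp(-c_*\alpha_-\bar\eta T)+J's\big).
\]
\end{lemma}

For the baseline, we compare $w^*$ with an explicit vector which fits the polynomial part of the labels through $A$ and memorizes the remainder through $R$.

\begin{lemma}\label{lem:base}
Under the hypotheses and on the event of Lemma \ref{lem:event}, $|\cR(\theta^*)-\cR_\cF|\le C(d^\ell/n+\chi)$.
\end{lemma}

\subsection{Analysis of clipping}

\paragraph{Proof of Lemma \ref{lem:clip}.}
Let $\varrho_t=Zu_t+Z\xi_t-Y$ be the vector of residuals and $H_t=h(\varrho_t)$. Truncation preserves signs and shrinks magnitudes, so $H_t^\top\varrho_t\ge\norm{H_t}^2$. We have $\op Z^2\le2\op\Psi^2\op G+2\op R^2\le Cn\Lambda$, so $\bar\eta\op Z^2\le n$ for small $c_0$. Then \eqref{eq:u} gives
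\[
\norm{u_{t+1}}^2\le\norm{u_t}^2-\frac{2\bar\eta}nH_t^\top(\varrho_t+Y-Z\xi_t)+\frac{\bar\eta}n\norm{H_t}^2
\le\norm{u_t}^2+\frac{\bar\eta}n\norm{Y-Z\xi_t}^2 .
\]
By \eqref{eq:noise}, the last term is at most $C\bar\eta$. Hence $\norm{u_t}^2\le C\tau$.

Define
\[
F(\beta)=\frac1n\sum_{i=1}^n\int_0^{\psi_i^\top\beta}\big(h_i(a-e_i)+e_i\big)\,\mathrm da,\qquad\text{so that}\qquad
\nabla F(\beta)=\frac1n\Psi^\top\big(h(\Psi\beta-\mathbf e)+\mathbf e\big).
\]
Each integrand is non-decreasing and $1$-Lipschitz. It equals $a$ on $[-1,1]$, since $B_i\ge c\log^{\ell+1}n\ge|e_i|+1$. Thus $F$ is convex, and its gradient is $2$-Lipschitz because $\Psi^\top\Psi\preceq2nI$. The $i$-th integral is at least $\frac12\min(|\psi_i^\top\beta|^2,|\psi_i^\top\beta|)$. Lemma \ref{lem:event}(c) then gives $F(\beta)\ge c\min(\norm\beta^2,\norm\beta)$, which implies \eqref{eq:growth}.

Multiply \eqref{eq:u} by $A^\top$ and use $A^\top Z^\top=G\Psi^\top+A^\top R^\top$. This yields \eqref{eq:rec} with
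\[
\zeta_t=\frac1n\Psi^\top\big(H_t-h(\Psi\beta_t-\mathbf e)\big)-\frac1n\Psi^\top\mathbf e+\frac1nG^{-1}A^\top R^\top H_t .
\]
We bound the three terms in turn. Note that
\[
\varrho_t-(\Psi\beta_t-\mathbf e)=Ru_t+Z\xi_t,\qquad\norm{Ru_t+Z\xi_t}\le C(\sqrt\tau+\rho\sqrt n)\le C\sqrt n .
\]
As $h$ is $1$-Lipschitz, the first term has norm at most $C(\sqrt{\tau/n}+\rho)$. The second has norm at most $C\sqrt{d^\ell/n}$. For the third, we have $\op{G^{-1}A^\top}=\op{G^{-1}}^{1/2}\le Cd^{\ell/2}$ and $\norm{H_t}\le\norm{\varrho_t}\le C\sqrt n(1+\norm{\beta_t})$, so its norm is at most $C\sqrt{d^\ell/n}\,(1+\norm{\beta_t})$. Since $d^\ell\le\tau$, the claim follows. \qed

\subsection{Analysis of noise and early stopping}\label{sec:noise}

\paragraph{Proof of \eqref{eq:noise}.}
Condition on the data and on $V$, with $\sup_x\norm{z(x)}\le C$. For a fixed matrix $M$, Gaussian concentration gives $\norm{M\xi_T}\le C\nu\norm M_F\log n$ w.h.p. By \eqref{eq:nu} and \eqref{eq:hyper}, $\nu\log n=\Theta(\rho)$. Take $M$ equal to $Z$, $\E_x[zz^\top]^{1/2}$ and $b^\top$. The maximum over $t$ is handled by L\'evy's inequality for sums of independent symmetric vectors, $\P(\max_t\norm{Z\xi_t}>a)\le2\,\P(\norm{Z\xi_T}>a)$. \qed

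\paragraph{Proof of Lemma \ref{lem:last}.}
We use past iterates as comparators, an idea from the last-iterate analysis of stochastic gradient descent \cite{SZ,JNN}. Write $F_t=F(\beta_t)$ and $\norm\beta_*^2=\beta^\top G^{-1}\beta$. For any $\beta$, smoothness and convexity give
\[
F_{t+1}-F(\beta)\le\nabla F(\beta_t)^\top(\beta_{t+1}-\beta)+\norm{\beta_{t+1}-\beta_t}^2 .
\]
Substitute $\nabla F(\beta_t)=G^{-1}(\beta_t-\beta_{t+1})/\bar\eta-\zeta_t$ and use $\norm\cdot^2\le\norm\cdot_*^2/(2\bar\eta)$ to obtain
\begin{equation}\label{eq:three}
F_{t+1}-F(\beta)\le\frac{\norm{\beta_t-\beta}_*^2-\norm{\beta_{t+1}-\beta}_*^2}{2\bar\eta}+s\norm{\beta_{t+1}-\beta}.
\end{equation}
Choose $c_*$ so that $8L^2s\le1$, and let $m(k)=\min\{F_t:\max(T-k,0)\le t\le T\}$. In this proof, constants depend only on $L$.

\emph{Step 1: a good iterate in a long window.}
Let $a=\alpha_-\bar\eta\le1/2$ and $W_t=\alpha_-\norm{\beta_t}_*^2\le\norm{\beta_t}^2$. By \eqref{eq:growth}, $s\norm{\beta_{t+1}}\le F_{t+1}/2+L^2s^2$. So \eqref{eq:three} with $\beta=0$ gives
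\begin{equation}\label{eq:W}
W_{t+1}+aF_{t+1}\le W_t+2aL^2s^2 .
\end{equation}
Again by \eqref{eq:growth}, $F_t\ge\kappa\min(W_t,2)$ with $\kappa=1/(4L^2)$. The sequence $\bar W_t=(1+\kappa a)^{-t}+8L^4s^2$ is at most $2$ and satisfies $(1+\kappa a)\bar W_{t+1}=\bar W_t+2aL^2s^2$. The map $W\mapsto W+\kappa a\min(W,2)$ is increasing and $W_0\le1$, so $W_t\le\bar W_t$ by induction. Let $N=\lceil1/a\rceil$. If $T\ge N$, summing \eqref{eq:W} over the last $N$ steps gives
\begin{equation}\label{eq:mN}
m(N)\le C\big(\exp(-caT)+s^2\big).
\end{equation}
If $T<N$, this bound also holds, because $F_0\le\norm{\beta_0}^2\le1$.

\emph{Step 2: halving the window.}
We claim that, for all integers $k\ge1$,
\begin{equation}\label{eq:halve}
1+\sqrt{m(k)}\le(1+4Ls)\big(1+\sqrt{m(2k)}\big).
\end{equation}
Let $t_0$ attain $m:=m(2k)$. If $t_0\ge T-k$, the claim is immediate. Otherwise, set $\Delta_t=F_t-m\ge0$ for $t_0<t\le T$. Summing \eqref{eq:three} with $\beta=\beta_{t_0}$ and using \eqref{eq:growth}, we get
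\[
\sum_{t=t_0+1}^T\Delta_t\le\sum_{t=t_0+1}^T2Ls\big(\sqrt{F_t}+F_t\big)\le\sum_{t=t_0+1}^T\Big(2Ls(\sqrt m+m)+4L^2s^2+\frac{\Delta_t}2\Big).
\]
The sums have at most $2k$ terms, and each of the last $k$ values of $\Delta_t$ is at least $m(k)-m$. Therefore
\[
m(k)\le m+8Ls(\sqrt m+m)+16L^2s^2\le\big((1+4Ls)\sqrt m+4Ls\big)^2,
\]
which is \eqref{eq:halve}.

\emph{Step 3: the last iterate.}
Let $k_0=\lceil1/(\alpha_+\bar\eta)\rceil$ and $j=\lceil\log_2(\alpha_+/\alpha_-)\rceil\le2J'$, so that $2^jk_0\ge N$. Applying \eqref{eq:halve} $j$ times gives $\sqrt{m(k_0)}\le C(\sqrt{m(N)}+J's)\le C$. By \eqref{eq:growth} and \eqref{eq:mN}, some $t_1\in[T-k_0,T]$ has $\norm{\beta_{t_1}}\le C(\exp(-caT)+J's)$. Finally, since $\nabla F(0)=0$, \eqref{eq:rec} implies
\[
\norm{\beta_{t+1}}+s\le(1+2\alpha_+\bar\eta)(\norm{\beta_t}+s),
\]
and $(1+2\alpha_+\bar\eta)^{k_0}\le\exp(3)$. This transfers the bound from $t_1$ to $T$. \qed

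\subsection{Analysis of the non-private baseline}

\paragraph{Proof of Lemma \ref{lem:base}.}
Set $\mathcal E=d^\ell/n+\chi$ and $\Delta=RR^\top/\gamma-I$, so that $\op\Delta^2\le C\chi$. Let $g=(\Psi^\top\Psi)^{-1}\Psi^\top\mathbf e$ and $\hat{\mathbf e}=\mathbf e-\Psi g$. By Lemma \ref{lem:event}(c) and (d),
\[
Y=\Psi(\beta_*+g)+\hat{\mathbf e},\quad\Psi^\top\hat{\mathbf e}=0,\quad\norm g^2\le\frac{Cd^\ell}n,\quad\norm{\Psi g}^2=g^\top\Psi^\top\mathbf e\le Cd^\ell,\quad\norm{\hat{\mathbf e}}^2\le Cn .
\]
Define
\[
w'=R^\top\hat{\mathbf e}/\gamma=Z^\top\hat{\mathbf e}/\gamma,\qquad w''=AG^{-1}(\beta_*+g-A^\top w').
\]
Then $\norm{\Pi w'}\le C\norm{\Pi R^\top\mathbf e}+C\norm{\Psi g}\le C\sqrt{n\mathcal E}$. Since $AG^{-1}A^\top$ projects on the range of $A$, we also have $\norm{w''}\le Cd^{\ell/2}+\norm{\Pi w'}\le C\sqrt{n\mathcal E}$. By construction $A^\top(w'+w'')=\beta_*+g$, so
\[
Z(w'+w'')=Y+\Delta\hat{\mathbf e}+Rw''.
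\]
Apply $Z^+$, which has bounded norm, and use $Z^+Zw'=w'$. This gives
\[
\norm{w^*-w'}\le\norm{w''}+C\norm{\Delta\hat{\mathbf e}+Rw''}\le C\sqrt{n\mathcal E}.
\]
We now bound the terms of \eqref{eq:risk}. From $Zw^*=Y$,
\[
\Psi(A^\top w^*-\beta_*-g)=\hat{\mathbf e}-Rw^*=-\Delta\hat{\mathbf e}-R(w^*-w'),
\]
so $\norm{A^\top w^*-\beta_*}^2\le C\mathcal E$. Since $\norm{w^*}^2\le Cn$, we have $w^{*\top}\Gamma w^*\le C\chi$. Lastly, $\Pi b=b$ gives
\[
|b^\top w^*|\le\norm b\big(\norm{\Pi w'}+\norm{w^*-w'}\big)\le C\sqrt{\chi/n}\,\sqrt{n\mathcal E}\le C\mathcal E .
\]
This proves the lemma. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
Privacy is Proposition \ref{prop:dp}. Work on the events of Lemma \ref{lem:event} and \eqref{eq:noise}. Take $\alpha_-=cd^{-\ell}$, $\alpha_+=C\Lambda$ and $s=(1+2C_*)\bar s$. Then $\bar\eta\le1/(2\alpha_+)$ for small $c_0$, $J'\le CJ$, and $J's=o(1)$ by Assumptions \ref{a:scale} and \ref{a:priv}.

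Suppose that $\norm{\zeta_{t'}}\le s$ for all $t'<t$. Lemma \ref{lem:last} with horizon $t$ gives $\norm{\beta_t}\le2C_*$, and then Lemma \ref{lem:clip} gives $\norm{\zeta_t}\le s$. By induction, Lemma \ref{lem:last} applies with horizon $T$. As $\alpha_-\tau\ge c\log^2n$, we obtain $\norm{\beta_T}\le CJ\bar s$. Now \eqref{eq:risk}, \eqref{eq:noise} and $\norm{u_T}^2\le C\tau$ yield
\begin{align*}
|\cR(\theta^p)-\cR_\cF|&\le2\norm{\beta_T}^2+2u_T^\top\Gamma u_T+2\norm{z^\top\xi_T}_{L^2}^2+2|b^\top u_T|+2|b^\top\xi_T|\\
&\le C\Big(J^2\bar s^2+\frac{\chi\tau}n+\rho^2+\sqrt{\frac{\chi\tau}n}+\rho\sqrt{\frac\chi n}\Big)\le C\Big(J^2\rho^2+J^2\frac\tau n+\chi\Big).
\end{align*}
Together with Lemma \ref{lem:base} and $\tau=\Theta(d^\ell\log^2n)$, this is the first bound in \eqref{eq:main}. The second follows from $J=\cO(\log n)$ and $d^{-1/2}\le d^\ell/n+n/d^{\ell+1}$. \qed

\section{Concluding remarks}

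On the $\ell$-th plateau, privacy costs what it would cost in a linear regression with $d^\ell$ coefficients, however many parameters the model has. For the data and activations of \cite{BM} this holds, with $\ell=1$, up to $n\approx d^2$. Past that point an additional hypothesis on the data is necessary.

We have not optimized the logarithms, and our upper and lower bounds differ by powers of $\log n$ and by a factor $\log(1/\delta)$. When $n=\Theta(d^\ell)$ we only prove a lower bound. The exact cost of privacy in that window remains open, as does the extension to mini-batches.

{\small
\begin{thebibliography}{99}
\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B.~McMahan, I.~Mironov, K.~Talwar, L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem{arora} R.~Arora, R.~Bassily, C.~Guzm\'an, M.~Menart, E.~Ullah. Differentially private generalized linear models revisited. \emph{NeurIPS}, 2022.
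\bibitem{beckner} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem{BLSM} S.~Bombari, J.~Luo, I.~Seroussi, M.~Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
\bibitem{BM} S.~Bombari, M.~Mondelli. Privacy for free in the overparameterized regime. \emph{PNAS} 122(15), 2025. Numbering follows arXiv:2410.14787.
\bibitem{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann.\ Inst.\ Fourier}, 1970.
\bibitem{brown} G.~Brown, K.~Dvijotham, G.~Evans, D.~Liu, A.~Smith, A.~Thakurta. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. \emph{ICML}, 2024.
\bibitem{BUV} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CWZ} T.~T.~Cai, Y.~Wang, L.~Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Ann.\ Statist.}, 2021.
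\bibitem{score} T.~T.~Cai, Y.~Wang, L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\bibitem{DHPT} I.~Diakonikolas, S.~Hopkins, A.~Pensia, S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025.
\bibitem{dwork} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, M.~Naor. Our data, ourselves: privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann.\ Statist.}, 2021.
\bibitem{HLM} H.~Hu, Y.~M.~Lu, T.~Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
\bibitem{JNN} P.~Jain, D.~Nagaraj, P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
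\bibitem{KRM} C.~Kaushik, J.~Romberg, V.~Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
\bibitem{LPA} B.~Lee, C.~Park, J.~Ahn. Optimal differentially private kernel learning with random projection. arXiv:2507.17544.
\bibitem{LPP} F.~Lust-Piquard, G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark.\ Mat.}, 1991.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz, A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 2022.
\bibitem{mendelson} S.~Mendelson. Learning without concentration. \emph{J.\ ACM}, 2015.
\bibitem{rudelson} M.~Rudelson. Random vectors in the isotropic position. \emph{J.\ Funct.\ Anal.}, 1999.
\bibitem{SZ} O.~Shamir, T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
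\bibitem{song} S.~Song, T.~Steinke, O.~Thakkar, A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
\bibitem{varshney} P.~Varshney, A.~Thakurta, P.~Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686.
\bibitem{HDP} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZ} Z.~Wang, Y.~Zhu. Overparameterized random feature regression with nearly orthogonal data. \emph{AISTATS}, 2023.
\end{thebibliography}
}

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

Let $\cK_j$ be the positive operator with kernel $(x^\top x'/d)^j$, so that $\cK=\sum_j\mu_j^2\cK_j$. For independent inputs, $|x^\top x'|\le d$ and $x^\top x'/\sqrt d$ is sub-Gaussian. Hence, for fixed $m$, the Hilbert--Schmidt norms satisfy
\begin{equation}\label{eq:HS}
\norm{\cK_m}_{\rm HS}+\Big\|\sum_{j\ge m}\mu_j^2\cK_j\Big\|_{\rm HS}=\cO(d^{-m/2}).
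\end{equation}
In particular $\op\cK\le C\Lambda$, since $\op{\cK_1}=\op{\E[xx^\top]}/d$. We write $\phi_v$ for the function $x\mapsto\phi(v^\top x)$. Then $\E_v[\phi_v\otimes\phi_v]=\cK$ and $\norm{\phi_v}_{L^2}\le C(1+\norm v)$.

Under Assumption \ref{a:gap}(b), the continuous kernel $k(x,x')-cd^{-\ell}\psi(x)^\top\psi(x')$ defines a positive operator. Testing it on indicators of small balls shows that its diagonal is non-negative on the support of $\mathcal P_X$. On this support, therefore,
\begin{equation}\label{eq:psi}
\norm{\psi(x)}^2\le Cd^\ell .
\end{equation}

\paragraph{Proof of Proposition \ref{prop:examples}.}
(i) Let $\cF$ consist of the linear functions. Condition (a) follows from sub-Gaussianity and $\E[xx^\top]\succeq cI$. The operator $\cK_1$ has range $\cF$ and the same non-zero eigenvalues as $\E[xx^\top]/d$, which gives (b). For (c), the terms with $j\ge4$ contribute $\cO(d^{-2})$ by \eqref{eq:HS}. Lemma \ref{lem:cubic} gives
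\[
\op{\cK_3}=d^{-3}\sup_{\norm S_F=1}\E\langle S,x^{\otimes3}\rangle^2\le Cd^{-2}\log d .
\]

(ii) Let $\mathcal H_m$ be the space of spherical harmonics of degree $m$ or, in the discrete case, the span of the multilinear monomials of degree $m$. These functions are eigenfunctions of every $\cK_j$. The eigenvalues on $\mathcal H_m$ vanish unless $j=m+2i$ for an integer $i\ge0$, in which case they are $\Theta(d^{-(j+m)/2})$ for fixed $j$. On the sphere this is the Funk--Hecke formula, which gives the value $\frac{j!}{2^ii!}\prod_{a=0}^{m+i-1}(d+2a)^{-1}$. In the discrete case it follows by expanding $(x^\top x')^j$: there are $\Theta(d^i)$ index sequences of length $j$ whose indices of odd multiplicity form a given set of size $m$.

Let $\cF$ be the sum of the $\mathcal H_m$ for which some $j=m+2i$ has $\mu_j\ne0$ and $j+m\le2\ell$. Such $m$ are at most $\ell$. A homogeneous polynomial of degree $j$ lies in $\bigoplus_i\mathcal H_{j-2i}$, so $\cF$ contains the required polynomials. Condition (b) holds by construction. On $\cF^\perp$, each $j\le2\ell+1$ contributes $\cO(d^{-\ell-1})$, because $j+m$ is even. The remaining terms contribute $\cO(d^{-\ell-1})$ by \eqref{eq:HS}, which proves (c). Condition (a) is the inequality $\norm f_{L^q}\le(q-1)^{\ell/2}\norm f_{L^2}$, valid for polynomials of degree at most $\ell$ on the cube \cite{bonami} and on the sphere \cite{beckner}.

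(iii) Keep the same $\cF$. Let $\pi$ be the density, and use primes for the new law. Condition (a) is preserved because the $L^q$ norms are comparable. Conditions (b) and (c) are preserved because $\langle g,\cK'g\rangle'=\langle\pi g,\cK\pi g\rangle$ and $\langle g,f\rangle'=\langle\pi g,f\rangle$. Indeed, the second identity shows that $\norm{P(\pi g)}$ and $\norm{P'g}'$ are comparable, and in particular vanish together. \qed

\paragraph{Proof of Theorem \ref{thm:lower}.}
We use the score attack of \cite{CWZ,score}, which builds on fingerprinting \cite{BUV}. If the algorithm uses $V$, we regard $V$ as part of its internal randomness. The operator $\cK_\ell$ has trace $1$ and its range is contained in $\cF$. Thus $D\ge\norm{\cK_\ell}_{\rm HS}^{-2}\ge cd^\ell$.

Let $\varsigma=\varsigma_0\min(1,D/(n\varepsilon))$ for a small constant $\varsigma_0\le1/8$. Draw $\vartheta\sim\mathcal N(0,\varsigma^2I_D/D)$, and let $y\in\{\pm1\}$ have conditional mean $f_\vartheta(x)=\frac12\sin(2\psi(x)^\top\vartheta)$. Assumption \ref{a:gap}(a) gives $\norm{f_\vartheta-\psi^\top\vartheta}_{L^2}\le C\norm\vartheta^3$. Let $\hat\vartheta$ be the projection of $\E_x[\hat f\psi]$ on the ball of radius $2\varsigma$. When $\norm\vartheta\le2\varsigma$,
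\begin{equation}\label{eq:reduce}
\cR(\hat f)-\cR_\cF\ge\norm{\hat f-f_\vartheta}_{L^2}^2-\norm{\psi^\top\vartheta-f_\vartheta}_{L^2}^2\ge\tfrac12\norm{\hat\vartheta-\vartheta}^2-C\varsigma^6 .
\end{equation}

Suppose, for a contradiction, that $\E\norm{\hat\vartheta-\vartheta}^2<\varsigma^2/4$. The score of sample $i$ is
\[
S_i=\frac{y_i\cos(2\psi_i^\top\vartheta)}{1+y_if_\vartheta(x_i)}\,\psi_i .
\]
It is centered given $\vartheta$, and the scalar factor is bounded by $2$. Let $U_i=(\hat\vartheta-\vartheta)^\top S_i$. Gaussian integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:stein}
\sum_i\E U_i=\E\big[\operatorname{div}_\vartheta\E[\hat\vartheta\mid\vartheta]\big]=\frac D{\varsigma^2}\,\E[\vartheta^\top\hat\vartheta]\ge\frac D2 .
\end{equation}
Define $U_i'$ in the same way, but with $\hat\vartheta$ computed after replacing sample $i$ by an independent copy. Then $\E U_i'=0$ and $\E|U_i'|\le2(\E\norm{\hat\vartheta-\vartheta}^2)^{1/2}\le\varsigma$. By \eqref{eq:psi}, both $|U_i|$ and $|U_i'|$ are at most $M=Cd^{\ell/2}(2\varsigma+\norm\vartheta)$. Condition on $\vartheta$ and the two datasets, and integrate the DP inequality over the level sets of the positive and negative parts. This gives
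\[
\E U_i\le\E U_i'+(e^\varepsilon-1)\,\E|U_i'|+2\delta\,\E M\le2\varepsilon\varsigma+Cd^{\ell/2}/n .
\]
Hence $\sum_i\E U_i\le D/4+o(D)$, contradicting \eqref{eq:stein}.

So $\E\norm{\hat\vartheta-\vartheta}^2\ge\varsigma^2/4$, while $\E\norm{\hat\vartheta-\vartheta}^4\le C\varsigma^4$. By Paley--Zygmund, $\norm{\hat\vartheta-\vartheta}^2\ge\varsigma^2/8$ with constant probability. Since $\P(\norm\vartheta>2\varsigma)=o(1)$, the same is true for some fixed $\vartheta$ with $\norm\vartheta\le2\varsigma$. For small $\varsigma_0$, \eqref{eq:reduce} is then at least $\varsigma^2/32$. Lemma \ref{lem:base} concludes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:counter}.}
Here $\cO_\P$ and $o_\P$ denote orders in probability, and constants may depend on $m$. Let $N=n/\log^3n=\omega(d^2)$, $\varepsilon'=\varepsilon/\sqrt{\log(1/\delta)}$ and $\Sigma=\E_x[zz^\top]$.

\emph{The distribution.}
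Take disjoint sets $I_+,I_-\subset\{2,\dots,d\}$ of size $\lfloor(d-1)/2\rfloor$, independent uniform signs $s_0,\dots,s_d$, and $t\in[0,1]$. Set $x_a=s_a\sqrt{1\pm ts_0}$ for $a\in I_\pm$, $x_a=s_a$ for the other coordinates, and $y=s_0s_1$. Assumption \ref{a:data} holds and $\E[xx^\top]=I$. With $(x',y')$ an independent copy, the function
\[
\kappa(t)=\E[yy'k(x,x')]=\sum_j\mu_j^2d^{-j}\norm{\E[yx^{\otimes j}]}_F^2
\]
is continuous and $\kappa(0)=0$. Since $\E[yx_1x_a^2]=\pm t$ for $a\in I_\pm$, we have $\kappa(1)\ge cd^{-2}$. Choose $t\in(0,1)$ with $\kappa(t)=1/N$. Then $y$ is a function of $x$.

Sign changes of coordinates and the exchange of $I_+$ with $I_-$ generate a group of isometries. This group preserves $\mathcal P_X$, acts transitively on its support, and maps $y$ to $\pm y$. Hence $y\cdot\cK y$ is constant, that is, $\cK y=y/N$.

\emph{GD succeeds.}
Let $\bar w=N\,\E_x[yz]$, so that $\E_V\norm{\bar w}^2=N$. The function $z^\top\bar w$ is an average of $p$ independent copies of $N\langle\phi_v,y\rangle\phi_v$, whose mean is $y$. Splitting according to whether $\norm v\le2$,
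\[
\E_V\norm{z^\top\bar w-y}_{L^2}^2\le\frac{N^2}p\,\E_v\big[\langle\phi_v,y\rangle^2\norm{\phi_v}_{L^2}^2\big]\le\frac{CN^2}p\Big(\frac1N+\exp(-cd)\Big)\le\frac{CN}p .
\]
Thus $\norm{Z\bar w-Y}^2=\cO_\P(N)$. Since $w^*=Z^+Z\bar w+Z^+(Y-Z\bar w)$, Lemma \ref{lem:min} gives $\norm{w^*-\bar w}^2=\cO_\P(N)$.

Let $\lambda_0=\log^2n/n$, and apply \eqref{eq:R1} with $q=\log n$ to the vectors $(\Sigma+\lambda_0I)^{-1/2}z_i$, whose squared norms are at most $C/\lambda_0$. This gives $\Sigma\preceq2Z^\top Z/n+\lambda_0I$ with probability $1-o(1)$. Therefore
\[
\cR(\theta^*)\le2\norm{z^\top\bar w-y}_{L^2}^2+2(w^*-\bar w)^\top\Sigma(w^*-\bar w)=\cO_\P(N\lambda_0)=o_\P(1).
\]

\emph{DP-GD fails.}
If $\nu=0$, then $w_T=0$ and its risk is $1$, so let $\nu>0$. Lemma \ref{lem:min} gives $\norm{z_i}\ge c$. By \eqref{eq:u} and \eqref{eq:nu}, $u_T=Z^\top\alpha$ with $|\alpha_i|\le\tau B_i/n\le C\nu\varepsilon'$. Hence
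\begin{equation}\label{eq:corr}
|\E_x[y\,z^\top w_T]|=\frac{|\bar w^\top w_T|}N\le\frac{C\nu\varepsilon'\norm{Z\bar w}_1+|\bar w^\top\xi_T|}N=\nu\,\cO_\P\Big(\frac{n\varepsilon'}N+\frac1{\sqrt N}\Big)=\nu\,o_\P(1).
\end{equation}
Let $Q$ project on the orthogonal complement of the range of $\Sigma^{1/2}Z^\top$. It is independent of $\xi_T$, and $w_T^\top\Sigma w_T\ge\norm{Q\Sigma^{1/2}\xi_T}^2$. Let $Z'$ be the feature matrix of $2n$ fresh inputs. As $Z'-Z'Q$ has rank at most $n$, we have $\norm{Z'Q}_F^2\ge n\lambda_{\min}(Z'Z'^\top)$. Averaging over the fresh inputs and using Lemma \ref{lem:min}, we find that $\tr(Q\Sigma)\ge c$ with probability $1-o(1)$.

A non-negative Gaussian quadratic form $S$ with mean $1$ satisfies $\E\exp(-S/(2a))\le(1+1/a)^{-1/2}$, so $\P(S\le a)\le2\sqrt a$. It follows that $\nu^2=\cO_\P(1)\,w_T^\top\Sigma w_T$. With \eqref{eq:corr}, this gives
\[
\cR(\theta^p)\ge1-o_\P(1)\,(w_T^\top\Sigma w_T)^{1/2}+w_T^\top\Sigma w_T\ge1-o_\P(1),
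\]
which completes the proof. \qed

\section{Auxiliary Lemmas}\label{app:aux}

For a random vector or operator, $\norm\cdot_{L^q}$ is the $L^q$ norm of its Euclidean or operator norm. We use the non-commutative Khintchine inequality \cite{LPP,rudelson}: for symmetric $m\times m$ matrices $S_i$, independent signs or standard Gaussians $s_i$, and $q\ge\max(2,\log m)$,
\begin{equation}\label{eq:NCK}
\Big\|\sum_is_iS_i\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum_iS_i^2\Big\|_{\rm op}^{1/2}.
\end{equation}

The bound \eqref{eq:HS} gives only $\op{\cK_3}=\cO(d^{-3/2})$. The first lemma gains a factor $\sqrt{d/\log d}$, which is what allows $n$ to approach $d^2$ for general sub-Gaussian data. Its proof uses Talagrand's comparison theorem, which was applied to sub-Gaussian moment tensors in \cite{DHPT}.

\begin{lemma}\label{lem:cubic}
If $\norm x_{\psi_2}\le C$, then $\E\langle S,x^{\otimes3}\rangle^2\le Cd\log d\,\norm S_F^2$ for every tensor $S$ of order three.
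\end{lemma}
\begin{proof}
We may take $S$ symmetric with $\norm S_F=1$. Let $S_1,\dots,S_d$ be its slices, $M=\sum_aS_a^2+I/d$, and $N_a=M^{-1/2}S_aM^{-1/2}$. Then $\tr M=2$, and $M^{-1}\preceq dI$ implies $\sum_aN_a^2\preceq dI$. Moreover,
\[
|\langle S,x^{\otimes3}\rangle|\le(x^\top Mx)\,\Big\|\sum_ax_aN_a\Big\|_{\rm op}.
\]
Diagonalizing $M$ shows that $\norm{x^\top Mx}_{L^4}\le C$. The second factor equals $\sup_{t\in\mathcal T}t^\top x$, where $\mathcal T=\{\pm(u^\top N_au)_{a\le d}:\norm u\le1\}$. This set has radius at most $\sqrt d$, and its Gaussian width is at most $C\sqrt{d\log d}$ by \eqref{eq:NCK}. Talagrand's comparison theorem \cite[Section 8.6]{HDP} states that the supremum is at most $C\norm x_{\psi_2}(\text{width}+s\cdot\text{radius})$ with probability at least $1-2\exp(-s^2)$. So the second factor has $L^4$ norm at most $C\sqrt{d\log d}$, and Cauchy--Schwarz concludes.
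\end{proof}

The next lemma is a moment form of Rudelson's inequality \cite{rudelson}.

\begin{lemma}\label{lem:rud}
Let $a_1,\dots,a_m$ be i.i.d.\ vectors in a separable Hilbert space and $q\ge\max(2,\log m)$. Set $S=\E[a_1\otimes a_1]$ and $M=q\norm{a_1}_{L^{2q}}^2$. Then
\begin{align}
\Big\|\sum_ia_i\otimes a_i-mS\Big\|_{L^q}&\le C\Big(\sqrt{m\op SM}+M\Big),\label{eq:R1}\\
\Big\|\sum_ia_i\otimes a_i\Big\|_{L^q}&\le C\big(m\op S+M\big),\label{eq:R2}\\
\Big\|\sum_i(a_i-\E a_i)\Big\|_{L^q}^2&\le C\big(m\tr S+qm\op S+qM\big).\label{eq:R3}
\end{align}
\end{lemma}
\begin{proof}
Let $E$ be the left side of \eqref{eq:R1}. Symmetrize, and apply \eqref{eq:NCK} in the span of the $a_i$. Since $m^{1/q}\le C$, Cauchy--Schwarz gives
\[
E\le C\sqrt q\,\big\|\max_i\norm{a_i}\big\|_{L^{2q}}\Big\|\sum_ia_i\otimes a_i\Big\|_{L^q}^{1/2}\le C\sqrt{M(E+m\op S)}.
\]
This implies \eqref{eq:R1} and \eqref{eq:R2}. For \eqref{eq:R3}, symmetrize again. Given the $a_i$, Theorem 6.3.2 of \cite{HDP} bounds the $L^q$ norm of the signed sum by $C(\sum_i\norm{a_i}^2)^{1/2}+C\sqrt q\,\op{\sum_ia_i\otimes a_i}^{1/2}$. Now apply \eqref{eq:R2} to the scalars $\norm{a_i}$ and to the vectors $a_i$.
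\end{proof}

Bounds like the following are standard (see, e.g., \cite{WZ}). We include a proof that allows arbitrarily large $p$. Let $X$ be the data matrix, and let $v_1,\dots,v_p$ be the rows of $V$.

\begin{lemma}\label{lem:min}
Let Assumptions \ref{a:data} and \ref{a:act} hold, with $d\le n\le d^m$ for a fixed $m$ and $p\ge n\log^5n$. Then, w.h.p., $\sup_x\norm{z(x)}\le C$ and $ZZ^\top\succeq cI$.
\end{lemma}
\begin{proof}
The first claim holds because $\phi$ is Lipschitz and $\op V\le C\sqrt{p/d}$ w.h.p. For the second, fix $j>2m$ with $\mu_j\ne0$. W.h.p., $|x_i^\top x_{i'}|\le\sqrt d\log n$ for all $i\ne i'$. By Gershgorin's theorem,
\[
\bar K:=\E_V[ZZ^\top]\succeq\mu_j^2\big((x_i^\top x_{i'}/d)^j\big)_{i,i'}\succeq\mu_j^2I/2 .
\]
Given $X$, apply \eqref{eq:R1} to the isotropic vectors $\bar K^{-1/2}\phi(Xv_k)$ with $q=\max(\log^2n,\log p)$. Here $M\le Cq^2n=o(p)$, so Markov's inequality gives $ZZ^\top\succeq\bar K/2$ w.h.p.
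\end{proof}

\paragraph{Proof of Lemma \ref{lem:event}.}
Let $\lambda=d^{-\ell-1}+p^{-1}$, so that $n\lambda\le1$. We write $U\prec\beta$ if, for every fixed $K\ge1$ and $q=K\log^2n$, we have $\norm U_{L^q}=\cO(\beta\log^{C'}n)$, with $C'$ depending only on $\ell$. This relation is stable under sums, under products, and under maxima of polynomially many terms with uniform bounds. By Markov's inequality, it implies $|U|\le\beta\log^{C'+1}n$ w.h.p. We choose $C_\ell$ larger than the finitely many exponents that arise.

When Lemma \ref{lem:rud} is used conditionally, we then take the $L^q$ norm over the conditioning variables. For sums over the $p$ features, we use it with $q'=\max(q,\log p)$. This is harmless, because $(q')^{C'}/p\prec\lambda$ for any fixed $C'$: if $\log p>q$, this ratio is smaller than every power of $1/d$.

\emph{Part (a).}
The bound on $z$ is in Lemma \ref{lem:min}. The matrix $\Gamma$ is the Gram matrix of the functions $P^\perp\phi_{v_k}/\sqrt p$. So \eqref{eq:R2} and Assumption \ref{a:gap}(c) give $\op\Gamma\prec\lambda$.

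The matrix $\bar G=\E_VG$ represents $P\cK P$ on $\cF$, so $cd^{-\ell}I\preceq\bar G\preceq C\Lambda I$. The vectors $\bar G^{-1/2}\E_x[\phi_{v_k}\psi]$ are isotropic, with squared norms at most $Cd^\ell(1+\norm{v_k})^2$. By \eqref{eq:R1}, $\op{\bar G^{-1/2}G\bar G^{-1/2}-I}^2\prec d^\ell\lambda\le n\lambda$. Thus $\bar G/2\preceq G\preceq2\bar G$ w.h.p.

\emph{Part (b).}
The bound on $ZZ^\top$ is in Lemma \ref{lem:min}. We first estimate the entries of $RR^\top$. Let $\tilde\phi$ be $\phi$ with its Hermite components of degree at most $\ell$ removed, and define $\tilde z$, $\tilde\phi_v$, $\tilde k$, $\tilde\cK$ accordingly. Note that $|\tilde\phi(t)|\le C(1+|t|)^\ell$ and $\tilde k(x,x)=\gamma$. On the sphere $\norm x^2=d$, the $j$-th Hermite polynomial of $v^\top x$ agrees with a homogeneous polynomial of degree $j$. Hence the entries of $z-\tilde z$ lie in $\cF$, and $r=\tilde z-P\tilde z$.

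By \eqref{eq:HS},
\[
\E_v\norm{P\tilde\phi_v}_{L^2}^2=\tr(P\tilde\cK)\le\sqrt D\,\norm{\tilde\cK}_{\rm HS}\le Cd^{-1/2}.
\]
The scalar case of \eqref{eq:R2} gives $p^{-1}\sum_k\norm{P\tilde\phi_{v_k}}_{L^2}^2\prec d^{-1/2}$. Assumption \ref{a:gap}(a), applied to each coordinate given $V$, then yields $\norm{(P\tilde z)(x_i)}^2\prec d^{-1/2}$. Next, \eqref{eq:R3} given $X$ shows that $\tilde z(x_i)^\top\tilde z(x_j)-\tilde k(x_i,x_j)\prec\sqrt\lambda$. For $i\ne j$ we have $\tilde k(x_i,x_j)\prec d^{-1/2}$. Altogether,
\begin{equation}\label{eq:entry}
r_i^\top r_j-\gamma\mathbf 1_{i=j}\prec d^{-1/4}.
\end{equation}
Apply \eqref{eq:R2} to the vectors $r_j$ given $V$, and to the scalars $r_i^\top r_j$ given $V$ and $x_i$. With \eqref{eq:entry} and $\op\Gamma\prec\lambda$, this gives
\begin{equation}\label{eq:rows}
\op R^2\prec1,\qquad\sum_{j\ne i}(r_i^\top r_j)^2\prec n\lambda+d^{-1/2}.
\end{equation}
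For $S\subset\{1,\dots,n\}$, let $R_S$ be $R$ with the rows outside $S$ set to zero. The off-diagonal part of $RR^\top$ is four times the average of $R_SR_{S^c}^\top$ over all $S$. Given $V$ and $(x_j)_{j\notin S}$, the vectors $R_{S^c}r_i$ with $i\in S$ are i.i.d., with second moment $R_{S^c}\Gamma R_{S^c}^\top$. By \eqref{eq:R2} and \eqref{eq:rows}, $\op{R_SR_{S^c}^\top}^2\prec n\lambda+d^{-1/2}$, uniformly in $S$. Minkowski's inequality for the average, and \eqref{eq:entry} for the diagonal, give $\op{RR^\top-\gamma I}^2\prec n\lambda+d^{-1/2}$.

\emph{Part (c).}
We use the small-ball method \cite{mendelson}. For unit $\beta$, Assumption \ref{a:gap}(a) and Paley--Zygmund give $\P(|\psi^\top\beta|\ge1/2)\ge3c$. These events are unions of two half-spaces in $\R^D$, so they form a class of VC dimension $\cO(D)$. The expected uniform deviation of their empirical frequencies is at most $C\sqrt{D/n}$ \cite[Theorem 8.3.23]{HDP}, which is at most $c$ for large $C_0$. By the bounded differences inequality, the deviation is at most $2c$ w.h.p. The upper bound on $\Psi^\top\Psi$ follows from \eqref{eq:R1} with $q=\log^2n$, since $M\le Cd^\ell\log^2n=o(n)$ by \eqref{eq:psi}.

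\emph{Part (d).}
Assumption \ref{a:gap}(a) gives $\norm e_{L^q}\le(Cq)^{\ell/2}$. With $q=\log^2n$, this proves the first claim, and \eqref{eq:R2} proves the second. For the third, apply \eqref{eq:R3} to the centered vectors $e_i\psi_i$. By \eqref{eq:psi}, $\tr S\le Cd^\ell$ and $M\le Cq^{\ell+1}d^\ell$. Also $\op S\le C$, by Cauchy--Schwarz and Assumption \ref{a:gap}(a). So the right side of \eqref{eq:R3} is at most $Cnd^\ell$.

For the last claim, condition on $V$. The vectors $e_i\Pi r_i$ have mean $b$, with $\norm b^2\prec\lambda$, and their norms are $\prec1$. The event $|e|>C\log^\ell n$ has probability at most $\exp(-\log^2n)$. Splitting according to this event and using H\"older's inequality,
\[
\E_{x,y}\big[e^2\norm{\Pi r}^2\big]\le C\log^{2\ell}n\,(D+1)\op\Gamma+C\exp(-c\log^2n)\,\E_x\big[\norm r^4\big]^{1/2}\prec d^\ell\lambda .
\]
Hence \eqref{eq:R3} gives $\norm{\Pi R^\top\mathbf e}^2\prec n^2\lambda+nd^\ell\lambda+1$, and so $\norm{\Pi R^\top\mathbf e}^2\le n\chi$ w.h.p. \qed

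\end{document}
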